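# Necessary Sample Sizes for the Optimal Value and for an Optimal Strategy in Stochastic Optimization Problems with Probabilistic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability maximization and quantile minimization are considered for a known loss function and an arbitrary unknown distribution. The sample size needed to estimate the optimal value is compared with the sample size needed to find a nearly optimal strategy. A problem with a compact set of strategies and a continuous loss is constructed in which the optimal value of the sample approximation has error $O(\sqrt{\ln N/N})$ for all distributions. Nevertheless, no method and no sample size guarantee a success probability bounded away from zero, even when the optimal probability is one. For a finite set $U$ of strategies, the gap is proved to be limited. For every $\gamma>0$ there is $k$ such that, if the sample optimal value from $V$ observations has bias at most $\eta$ for all distributions, then $O((2V/\eta)^k(\ln|U|)^\gamma)$ observations suffice to find a $k\eta$-optimal strategy with fixed confidence. The method is randomized and need not be computationally efficient. A similar estimate holds for finite quantile problems, with tolerances in both the loss and the reliability level. There its form is sharp: for fixed $k$, the exponent cannot be less than $1/(2^k+1)$.

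**Keywords:** Stochastic optimization · Sample approximation · Optimal value · Probability function · Quantile function

## 1 Introduction

Probabilistic and quantile criteria are used when a decision has to be reliable rather than good on average [1]. If the distribution is accessible only through a sample, two tasks arise. One is to estimate the best attainable value of the criterion. The other is to find a strategy that nearly attains it.

The sample average approximation (SAA) method addresses both tasks, and its convergence in value and in strategy is usually established by one argument [2, 3]. For probability maximization over a finite set $U$, Ivanov and Zhenevskaya [4] showed that the SAA solutions are $\varepsilon$-optimal with probability at least $\beta$ when

$$N\ge 2\,\frac{\ln|U|-\ln(1-\beta)}{|\ln(1-\varepsilon^2)|}.\tag{1}$$

Statistical bounds on the optimal value are studied in [5, 6].

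A good strategy gives a good estimate of the value, since it can be tested on a new sample. Moreover, it is proved in [7] that if some method finds good strategies uniformly over all distributions, then the SAA optimal value converges uniformly, although the SAA solutions may be poor. This paper studies the converse: does an accurate estimate of the optimal value imply that *some* method finds a good strategy?

In binary classification, both tasks have finite distribution-free sample sizes exactly when the Vapnik–Chervonenkis dimension is finite. Quantitative comparisons of testing and estimation with learning are given in [8, 9]. For probability maximization, [10] gives an example in which the optimal value is always one and the existence of a method is independent of the axioms of set theory. That example admits only finitely supported distributions, and it becomes trivial on every finite set of scenarios.

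We show that the converse is false (Theorem 2). The example uses complexes of Januszkiewicz and Świątkowski [11], which were brought into learning theory in [12]. We also show that the converse nearly holds for every finite problem (Theorem 1). If the optimal value is easy to estimate, then $\ln|U|$ in (1) can be replaced by an arbitrarily small power of $\ln|U|$, at the cost of a constant factor in accuracy and a method other than SAA. For quantile minimization we obtain the same estimate and prove that a positive power is unavoidable (Corollary 1 and Theorem 3).

## 2 Statement

Let $U$ be a set of strategies, $\mathcal X$ a measurable space of scenarios, and $\Phi\colon U\times\mathcal X\to\mathbb R$ a loss function measurable in $x$. For a distribution $\mu$ on $\mathcal X$, define the probability and quantile functions

$$P_\varphi(u,\mu)\triangleq\mu\{x:\Phi(u,x)\le\varphi\},\qquad \varphi_\alpha(u,\mu)\triangleq\min\{\varphi:P_\varphi(u,\mu)\ge\alpha\},$$

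where $\alpha\in(0,1)$. The two optimization problems are

$$\alpha^*_\varphi(\mu)\triangleq\sup_{u\in U}P_\varphi(u,\mu),\qquad \varphi^*_\alpha(\mu)\triangleq\inf_{u\in U}\varphi_\alpha(u,\mu).$$

In all results below, $U$ or $\mathcal X$ is at most countable. The problem is called *finite* if both sets are finite.

A *method* with sample size $N$ maps independent observations $X_1,\dots,X_N$ with law $\mu$ to a strategy $\hat u\in U$. It may be randomized and may depend on $U$, $\mathcal X$ and $\Phi$, but not on $\mu$.

We use standard concentration inequalities [13] and standard properties of the mutual information $I$ and the Kullback–Leibler divergence $\mathrm{KL}$ [14]. Logarithms are natural.

## 3 Sample Approximation

Let $\mu_N$ be the empirical distribution of the sample. The SAA optimal values are $\alpha^*_\varphi(\mu_N)$ and $\varphi^*_\alpha(\mu_N)$.

The function $\mu\mapsto\alpha^*_\varphi(\mu)$ is convex. Hence $\mathbf E\alpha^*_\varphi(\mu_N)$ is nonincreasing in $N$ and is at least $\alpha^*_\varphi(\mu)$, see [5]. By the bounded differences inequality, for either sign and every $t>0$,

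$$\mathbf P\{\pm(\alpha^*_\varphi(\mu_N)-\mathbf E\alpha^*_\varphi(\mu_N))\ge t\}\le e^{-2Nt^2}.\tag{2}$$

Thus only the bias can make the SAA value inaccurate. Let $V\in\mathbb N$, $\eta\in(0,1)$ and $\delta\ge0$.

**Assumption 1** (at level $\varphi$). *For every distribution $\mu$ on $\mathcal X$,*

$$\mathbf E\alpha^*_\varphi(\mu_V)\le\alpha^*_{\varphi+\delta}(\mu)+\eta .$$

For probability maximization one takes $\delta=0$. A positive $\delta$ is a tolerance in units of loss, which is natural for the quantile criterion.

*Remark 1.* Any accurate estimator of the value yields Assumption 1. Suppose that $a(X_1,\dots,X_M)\in[0,1]$ satisfies $\alpha^*_\varphi(\mu)-\eta/3\le\mathbf Ea\le\alpha^*_{\varphi+\delta}(\mu)+\eta/3$ for all $\mu$. As in [7], apply it to $M$ draws from $\mu_V$. Their law is within $M^2/(2V)$ of $\mu^{\otimes M}$ in total variation. So Assumption 1 holds with $V=\lceil 3M^2/\eta\rceil$.

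## 4 Necessary Sample Size for Probability Maximization

### 4.1 Case of a Finite Set of Strategies or Scenarios

Suppose first that the problem is finite. It is convenient to count all losses of accuracy by one index. Consider functions $p_j\colon U\times\mathcal X\to\mathbb R$, $j\ge0$, and write

$$p_j(u,\mu)\triangleq\sum_x p_j(u,x)\mu(x),\qquad h_j(\mu)\triangleq\max_u p_j(u,\mu).$$

We require, for all $j$ and $\mu$, that

$$j\eta\le p_j\le j\eta+1,\qquad p_{j+1}\ge p_j+\eta,\qquad \mathbf Eh_j(\mu_V)\le h_{j+1}(\mu).\tag{3}$$

The main example is $p_j(u,x)=\mathbf 1\{\Phi(u,x)\le\varphi+j\delta\}+j\eta$. Put $\Lambda\triangleq2V/\eta$.

We first treat $\mu$ as random. A *model* is a random triple $(\mu,W,\theta)$ with finitely many values, where $W$ is side information and $\theta\in U$ is a reference strategy. Given the triple, the observations $X_1,X_2,\dots$ are independent with law $\mu$. A *rule* chooses $\hat u$ as a randomized function of $W$ and the observations. It may depend on the law of the triple, but it sees neither $\mu$ nor $\theta$.

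For $\gamma\in(0,1]$, consider two statements. In each, $k$ is an integer depending only on $\gamma$, while $j\ge0$ and $z\ge1$ are arbitrary.

**A($\gamma$).** In every model with $I(\theta;\mu\mid W)\le z$, some rule uses at most $\Lambda^kz^\gamma$ observations and satisfies $\mathbf Ep_{j+k}(\hat u,\mu)\ge\mathbf Ep_j(\theta,\mu)$.

**B($\gamma$).** In every model with $I(X_1;\mu\mid W)\le z$, some rule uses at most $\Lambda^kz^\gamma$ observations and satisfies $\mathbf Ep_{j+k}(\hat u,\mu)\ge\mathbf Eh_j(\mu)$.

Both statements remain true when $k$ is increased. We will lower the exponent by passing back and forth between them.

Our starting point is the conditioning argument used, for example, in [15]. Let $I(\theta;\mu\mid W)\le z$ and $T\in\mathbb N$. Then $I(\theta;X_1,\dots,X_T\mid W)\le z$. By the chain rule, there is $t<T$ such that

$$I(\theta;X_{t+1}\mid W')\le z/T,\qquad W'\triangleq(W,X_1,\dots,X_t).\tag{4}$$

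**Lemma 1.** *Statement A(1) holds.*

*Proof.* Take $T=\lceil z/\eta^2\rceil\le\Lambda^2z$ in (4), and draw $\hat u$ from the conditional law of $\theta$ given $W'$. By Pinsker's inequality, the laws of $(\hat u,X_{t+1})$ and $(\theta,X_{t+1})$ are within $\eta$ in total variation. Therefore $\mathbf Ep_j(\hat u,\mu)\ge\mathbf Ep_j(\theta,\mu)-\eta$, and $k=2$ suffices. ∎

The next lemma is the only place where the accuracy of the SAA value is used. It relies on conditionally independent copies, a device familiar from information inequalities [16].

**Lemma 2.** *A($\gamma$) implies B($\gamma$).*

*Proof.* Let $k$ be the integer in A($\gamma$), and let $I(X_1;\mu\mid W)\le z$. Put

$$m=\lceil V^2/\eta\rceil,\qquad s=\lceil\Lambda^{k+4}z^\gamma\rceil .$$

Then $m\le\Lambda^2$ and $3mV\le\Lambda^3\le s$. Split $ms$ observations into blocks $Y=(Y^1,\dots,Y^m)$ of length $s$. Let $\nu_l$ be the empirical distribution of $Y^l$. Let $Z_l$ be the entry of $Y^l$ at a uniformly random position, with the positions independent of each other and of everything else.

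We define auxiliary samples $S^1,\dots,S^m$ successively. They serve only for the analysis. Set

$$G_l\triangleq(W,S^{<l},Y^{>l}),\qquad Q_l\triangleq\mathbf E[\nu_l\mid G_l].$$

Given all variables defined so far, let $S^l$ consist of $V$ independent draws from $Q_l$. Note that $Q_l$ is the conditional law of $Z_l$ given $G_l$.

*Step 1: some $Q_l$ has a large optimal value.* Fix $i_1,\dots,i_m\in\{1,\dots,V\}$ and consider the vector

$$(S^1_{i_1},\dots,S^{l-1}_{i_{l-1}},Z_l,Z_{l+1},\dots,Z_m).$$

Condition on $G_l$ and on the positions that define $Z_{l+1},\dots,Z_m$. All entries except $Z_l$ are then fixed, and both $Z_l$ and $S^l_{i_l}$ have law $Q_l$. So replacing $Z_l$ by $S^l_{i_l}$ preserves the law of the vector. Doing this for $l=1,\dots,m$, we find that $(S^1_{i_1},\dots,S^m_{i_m})$ is distributed as $(X_1,\dots,X_m)$.

Let $\sigma_l$ be the empirical distribution of $S^l$, and let $R=m^{-1}\sum_l\sigma_l$. Draw $V$ points from $R$ by choosing pairs $(l,i)$ independently and uniformly, and let $R_V$ be their empirical distribution. With probability at least $1-V^2/(2m)\ge1-\eta$, the chosen indices $l$ are distinct. Given this event, the points are distributed as $(X_1,\dots,X_V)$. Hence

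$$\mathbf Eh_j(R_V)\ge\mathbf Eh_j(\mu_V)-\eta\ge\mathbf Eh_j(\mu)-\eta .$$

On the other hand, (3) and the convexity of $h_{j+1}$ give

$$\mathbf Eh_j(R_V)\le\mathbf Eh_{j+1}(R)\le\frac1m\sum_l\mathbf Eh_{j+1}(\sigma_l)\le\frac1m\sum_l\mathbf Eh_{j+2}(Q_l).$$

Consequently, for some nonrandom $l$,

$$\mathbf Eh_{j+3}(Q_l)\ge\mathbf Eh_j(\mu).\tag{5}$$

*Step 2: the auxiliary samples carry little information.* For $l=1,\dots,m$, let $J_l\triangleq I(S^1,\dots,S^l;\mu,Y\mid W)$. Put $J_0=0$ and $Q_0=\mathbf E[\mu\mid W]$. Comparing the conditional law $Q_l^{\otimes V}$ of $S^l$ with $Q_0^{\otimes V}$, we obtain

$$J_l-J_{l-1}\le V\,\mathbf E\,\mathrm{KL}(Q_l\|Q_0)=V\,I(Z_l;S^{<l},Y^{>l}\mid W).$$

The last mutual information is at most

$$I(Z_l;\mu,Y^{>l}\mid W)+I(Z_l;S^{<l}\mid W,\mu,Y^{>l}).$$

The first term equals $I(X_1;\mu\mid W)\le z$. The entries of $Y^l$ are independent given $(W,\mu,Y^{>l})$, so the second term is at most

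$$\frac1s\sum_{i=1}^sI(Y^l_i;S^{<l}\mid W,\mu,Y^{>l})\le\frac1sI(Y^l;S^{<l}\mid W,\mu,Y^{>l})\le\frac{J_{l-1}}s .$$

Since $s\ge mV$, we have $J_l\le(1+1/m)J_{l-1}+Vz$. Therefore

$$J_m\le3mVz\le\Lambda^3z.\tag{6}$$

*Step 3: construction of the rule.* Take $l$ from (5), and let $\theta'$ be the first maximizer of $p_{j+3}(\cdot,Q_l)$ in a fixed ordering of $U$. It is a function of $S^{<l}$ and $W'=(W,Y^{>l})$. By (5) and (6),

$$\mathbf Ep_{j+3}(\theta',\nu_l)=\mathbf Eh_{j+3}(Q_l)\ge\mathbf Eh_j(\mu),\qquad I(\theta';\nu_l\mid W')\le\Lambda^3z .$$

Apply A($\gamma$) to the model $(\nu_l,W',\theta')$. The resulting rule needs $W'$ and $n\le\Lambda^{k+3}z^\gamma$ draws with replacement from $Y^l$, so it is also a rule in the original model. It satisfies $\mathbf Ep_{j+k+3}(\hat u,\nu_l)\ge\mathbf Eh_j(\mu)$.

Given $\mu$ and everything the rule has used, the undrawn entries of $Y^l$ have law $\mu$. Hence replacing $\nu_l$ by $\mu$ changes this expectation by at most $n/s\le\eta$. We conclude that $\mathbf Ep_{j+k+4}(\hat u,\mu)\ge\mathbf Eh_j(\mu)$. The number of observations is $ms\le\Lambda^{k+7}z^\gamma$. ∎

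**Lemma 3.** *A($\gamma$) implies A($\gamma'$), where $\gamma'=\gamma(1+\gamma)/(1+\gamma+\gamma^2)$.*

*Proof.* By Lemma 2, both A($\gamma$) and B($\gamma$) hold with some $k$. Let $I(\theta;\mu\mid W)\le z$. Apply (4) with $T=\lceil z^{\gamma'}\rceil$, and put

$$a=z^{1-\gamma'},\qquad\bar\mu\triangleq\mathbf E[\mu\mid\theta,W'].$$

Let $\bar X_1,\bar X_2,\dots$ be independent draws from $\bar\mu$, conditionally independent of all other variables given $(\theta,W')$. Since $\bar\mu$ is the conditional law of $X_{t+1}$ given $(\theta,W')$,

$$I(\bar X_1;\bar\mu\mid W')=I(\bar X_1;\theta\mid W')=I(X_{t+1};\theta\mid W')\le a .$$

Apply B($\gamma$) to the model $(\bar\mu,W',\theta)$. We obtain a strategy $\theta'$ that is a randomized function of $W'$ and $\bar X_1,\dots,\bar X_n$, where $n\le\Lambda^ka^\gamma$. It is independent of $\mu$ given $(\theta,W')$. Therefore

$$\mathbf Ep_{j+k}(\theta',\mu)=\mathbf Ep_{j+k}(\theta',\bar\mu)\ge\mathbf Eh_j(\bar\mu)\ge\mathbf Ep_j(\theta,\bar\mu)=\mathbf Ep_j(\theta,\mu).$$

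By data processing and the conditional independence of the $\bar X_i$,

$$I(\theta';\mu\mid W')\le I(\bar X_1,\dots,\bar X_n;\theta\mid W')\le na\le\Lambda^ka^{1+\gamma}.$$

Now use $\theta'$ as a new reference strategy, and apply A($\gamma$) to the model $(\mu,W',\theta')$ with the observations $X_{t+1},X_{t+2},\dots$. The resulting rule does not need to see $\theta'$ or the $\bar X_i$. It satisfies $\mathbf Ep_{j+2k}(\hat u,\mu)\ge\mathbf Ep_j(\theta,\mu)$. Since $(1-\gamma')\gamma(1+\gamma)=\gamma'$, the total number of observations is at most

$$t+\Lambda^{2k}a^{\gamma(1+\gamma)}\le\Lambda^{2k+1}z^{\gamma'}.\qquad∎$$

We now return to a fixed unknown distribution.

**Theorem 1.** *For every $\gamma>0$ there is an integer $k$ with the following property. Let $U$ or $\mathcal X$ be finite, and put $z=\max\{1,\ln\min(|U|,|\mathcal X|)\}$. Let Assumption 1 hold at the levels $\varphi+j\delta$, $0\le j<k$. Then for every $\beta\in(0,1)$ there is a method with sample size*

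$$N\le\Big(\frac{2V}\eta\Big)^kz^\gamma\,\ln\frac2{1-\beta}\tag{7}$$

*such that, for every $\mu$,*

$$\mathbf P\{P_{\varphi+k\delta}(\hat u,\mu)\ge\alpha^*_\varphi(\mu)-k\eta\}\ge\beta .$$

*Proof.* The iterates of $\gamma\mapsto\gamma'$ starting from 1 decrease to the only fixed point, which is 0. By Lemmas 1–3, both A and B hold with an exponent not exceeding the given $\gamma$ and with some integer $k_0$.

Set $p_j=\mathbf 1\{\Phi\le\varphi+j\delta\}+j\eta$ for $j\le k_0$, and $p_j=1+j\eta$ for $j>k_0$. Then (3) holds. Identify strategies, and likewise scenarios, that these functions do not distinguish. This makes the problem finite without increasing $z$.

Give $\mu$ any finitely supported prior. Let $W$ be constant and let $\theta$ maximize $p_0(\cdot,\mu)$. We have $I(\theta;\mu)\le\ln|U|$ and $I(X_1;\mu)\le\ln|\mathcal X|$, so A or B applies. Thus, with $N_0=\lfloor\Lambda^{k_0}z^\gamma\rfloor$, some map $\mathcal X^{N_0}\to U$ makes the prior average of $\mathbf Ep_{k_0}(\hat u,\mu)-h_0(\mu)$ nonnegative.

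There are finitely many such maps. By the minimax theorem and the compactness of the set of their mixtures, one mixture works for all $\mu$:

$$\mathbf EP_{\varphi+k_0\delta}(\hat u,\mu)\ge\alpha^*_\varphi(\mu)-k_0\eta .$$

The variable under the expectation lies in $[0,1]$. Hence it is at least $\alpha^*_\varphi(\mu)-(k_0+1)\eta$ with probability at least $\eta$.

Put $b=\ln(2/(1-\beta))$ and make $r=\lceil b/\eta\rceil$ independent runs. Except with probability $(1-\beta)/2$, one of them reaches this bound. By (1), a further $\lceil2\eta^{-2}(\ln r+b)\rceil$ observations select a candidate within $\eta$ of the best one, except with probability $(1-\beta)/2$. It remains to take $k=k_0+c$ with a sufficiently large absolute constant $c$. ∎

*Remark 2.* For $\delta=0$, only one level is involved, and the method finds a $k\eta$-optimal strategy in the sense of [4]. The same proof applies to maximization of the expectation of any function $f(u,x)\in[0,1]$ on finite sets, with $p_j=f+j\eta$.

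### 4.2 Case of a Compact Set of Strategies

We now show that some dependence on the size of the problem must remain in (7).

In all graphs below, every vertex is regarded as adjacent to itself. A *square* consists of two nonadjacent vertices $x,x'$ and two nonadjacent vertices $y,y'$ such that each of $x,x'$ is adjacent to each of $y,y'$.

Januszkiewicz and Świątkowski [11] constructed finite flag pseudomanifolds without squares in every dimension. In terms of graphs, their result is as follows.

> For every $T\ge2$ there is a finite graph without squares in which every maximal clique has $T$ vertices and every clique with $T-1$ vertices lies in exactly two maximal cliques.

We also need an observation of Farber [17], whose short proof we include.

**Lemma 4.** *A graph with $n\ge1$ vertices and no squares has at most $n^2$ maximal cliques.*

*Proof.* Delete a vertex $v$. The maximal cliques $C$ for which $C\setminus\{v\}$ is maximal in the smaller graph map injectively to the maximal cliques of that graph.

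Any other maximal clique $C$ contains $v$, and there is a vertex $v'$ adjacent to all of $C\setminus\{v\}$ but not to $v$. The common neighbours of $v$ and $v'$ form a clique, which equals $C\setminus\{v\}$ by maximality. Thus $v'$ determines $C$, and there are at most $n-1$ such cliques. Induction on $n$ completes the proof. ∎

**Theorem 2.** *There are a compact set $U\subset[0,1]$, a closed set $\mathcal X\subset\mathbb R$ and a continuous loss $\Phi\colon U\times\mathcal X\to\{0,1\}$ with the following properties.*

*(a) For all $\mu$ and $N$,*

$$0\le\mathbf E\alpha^*_0(\mu_N)-\alpha^*_0(\mu)\le6\sqrt{\frac{\ln 2N}N}.$$

*(b) For every $N$, every $\varepsilon>0$ and every method with sample size $N$, there is a finitely supported $\mu$ such that $\alpha^*_0(\mu)=1$ and $\mathbf EP_0(\hat u,\mu)\le\varepsilon$.*

*Proof.* For $r\ge2$, take the graph above with $T=r^2$. Let $U_r$ be the set of its maximal cliques. Let $\mathcal X_r$ be the set of $r$-tuples of vertices whose entries lie in a common clique. Form the disjoint unions of the sets $U_r$ and of the sets $\mathcal X_r$. Put $\Phi(u,x)=0$ if all entries of $x$ belong to $u$, and $\Phi(u,x)=1$ otherwise.

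Label the scenarios by $1,2,\dots$ and the strategies by $1,1/2,1/3,\dots$. Add the strategy $0$ with loss identically 1. Each scenario has zero loss for only finitely many strategies, so $\Phi$ is continuous.

(a) Call two scenarios adjacent if their entries together form a clique. A set of scenarios is pairwise adjacent exactly when some strategy has zero loss on it. Hence $\alpha^*_0(\mu)$ is the supremum of $\mu(C)$ over cliques $C$ of the scenario graph. This graph has no squares: nonadjacent entries of $x,x'$ and nonadjacent entries of $y,y'$ would form a square in the original graph.

Take $2N$ observations and condition on the unordered pairs $\{X_i,X_{N+i}\}$. By Lemma 4, the graph induced on the observations has at most $4N^2$ maximal cliques $C$. Each difference $\mu_N(C)-\mu_{2N}(C)$ is a sum of $N$ independent symmetric terms bounded by $1/(2N)$. The maximal inequality for sub-Gaussian variables gives

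$$\mathbf E\alpha^*_0(\mu_N)-\mathbf E\alpha^*_0(\mu_{2N})\le\mathbf E\max_C\big(\mu_N(C)-\mu_{2N}(C)\big)\le\sqrt{\frac{\ln2N}N}.$$

Since $\mathcal X$ is countable, $\mu_N\to\mu$ in total variation almost surely. Sum the inequality over the sizes $2^iN$, $i\ge0$, and use $\sum_{i\ge0}\sqrt{(i+1)2^{-i}}<6$.

(b) Take $r\ge4N$. Choose $C\in U_r$ uniformly, and let $\mu$ be uniform on $C^r$. Then $\alpha_0^*(\mu)=1$. The sample reveals a set $A\subset C$ with $|A|\le Nr\le T/4$. Given the sample and $\hat u$, the clique $C$ is uniform among the maximal cliques containing $A$. We may assume $\hat u\in U_r$, since otherwise $P_0(\hat u,\mu)=0$.

Put $t=T-|A|$. Let $n_i$ be the number of maximal cliques $C\supset A$ with $|(C\setminus A)\cap\hat u|=i$. Take such a clique and a vertex $v\in(C\setminus A)\cap\hat u$. Let $C'=(C\setminus\{v\})\cup\{v'\}$ be the other maximal clique containing $C\setminus\{v\}$. By maximality, $v'$ is not adjacent to $v$, so $v'\notin\hat u$. The map $(C,v)\mapsto(C',v')$ is injective, whence

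$$i\,n_i\le(t-i+1)\,n_{i-1}.$$

Thus $n_i/\binom ti$ is nonincreasing in $i$. It follows that $|(C\setminus A)\cap\hat u|$ is stochastically dominated by a binomial variable $\mathrm{Bin}(t,1/2)$. By Hoeffding's inequality, for every integer $d$ with $0\le d\le T/4$,

$$\mathbf P\{d+\mathrm{Bin}(T-d,1/2)\ge3T/4\}\le e^{-T/32}.\tag{8}$$

Since $P_0(\hat u,\mu)=(|C\cap\hat u|/T)^r$, its expectation is at most $(3/4)^r+e^{-r^2/32}$. The same bound holds for some fixed $C$, and it is below $\varepsilon$ for large $r$. ∎

*Remark 3.* Each finite problem $(U_r,\mathcal X_r)$ satisfies (a), while its necessary sample size for finding a strategy tends to infinity with $r$. Hence the factor $z^\gamma$ in (7) cannot be removed even for $\delta=0$. These finite examples can be made linear in the strategy. Replace $U_r$ by the simplex of weights $\lambda$ and use the loss $\sum_u\lambda_u\Phi(u,x)$. At level 0, every $\lambda$ is dominated by a vertex, so both conclusions are unchanged.

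*Remark 4.* The idea of obtaining hard learning problems from [11] is due to [12], where it is shown that the Natarajan dimension does not characterize multiclass learnability. The new point in Theorem 2 is that complete failure of every method coexists with an almost parametric rate for the optimal value under all distributions.

## 5 Necessary Sample Size for Quantile Minimization

### 5.1 Upper Estimate

Let the problem be finite, so that $\varphi^*_\alpha(\mu)\le\varphi$ is equivalent to $\alpha^*_\varphi(\mu)\ge\alpha$. Suppose that Assumption 1 holds at all levels. For $N\ge V$ and $\alpha\in(3\eta,1)$, we have, with probability at least $1-2e^{-2N\eta^2}$,

$$\varphi^*_{\alpha-3\eta}(\mu)-\delta\le\varphi^*_{\alpha-\eta}(\mu_N)\le\varphi^*_\alpha(\mu).\tag{9}$$

The right inequality follows from (2) at the level $\varphi^*_\alpha(\mu)$. For the left one, take $\varphi<\varphi^*_{\alpha-3\eta}(\mu)-\delta$. Then $\mathbf E\alpha^*_\varphi(\mu_N)\le\alpha-2\eta$, and (2) gives $\mathbf P\{\varphi^*_{\alpha-\eta}(\mu_N)\le\varphi\}\le e^{-2N\eta^2}$. Now let $\varphi$ increase to $\varphi^*_{\alpha-3\eta}(\mu)-\delta$.

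Thus Assumption 1 makes the SAA optimal quantile accurate. It also allows a good strategy to be found.

**Corollary 1.** *For every $\gamma>0$ there is an integer $k$ with the following property. Let a finite problem satisfy Assumption 1 at all levels, and let $\alpha\in(k\eta,1)$, $\beta\in(0,1)$. Then some method with sample size satisfying (7) ensures, for every $\mu$, that*

$$\mathbf P\{\varphi_{\alpha-k\eta}(\hat u,\mu)\le\varphi^*_\alpha(\mu)+k\delta\}\ge\beta .$$

*Proof.* Use a first sample of size $\max\{V,\lceil\eta^{-2}\ln(4/(1-\beta))\rceil\}$ to compute $\psi=\varphi^*_{\alpha-\eta}(\mu_N)+\delta$. By (9), except with probability $(1-\beta)/2$, we have $\alpha^*_\psi(\mu)\ge\alpha-3\eta$ and $\psi\le\varphi^*_\alpha(\mu)+\delta$.

Apply Theorem 1, with its integer $k_1$ and confidence $(1+\beta)/2$, at level $\psi$ to a new sample. If both stages succeed, then $P_{\psi+k_1\delta}(\hat u,\mu)\ge\alpha-(k_1+3)\eta$. The assertion follows with $k=k_1+c$ for an absolute constant $c$. ∎

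### 5.2 Lower Estimate

We now prove that the exponent in Corollary 1 must stay positive. Let $\Gamma\subset\Gamma'$ be graphs on a finite set $\mathcal X$. We say that $\Gamma'$ *closes* $\Gamma$ if, whenever each of $x,x'$ is adjacent in $\Gamma$ to each of $y,y'$, at least one of the pairs $x,x'$ and $y,y'$ is adjacent in $\Gamma'$. Let $\omega_\Gamma(\mu)$ be the largest $\mu$-measure of a clique of $\Gamma$.

The following lemma uses the container argument of Kleitman and Winston [18].

**Lemma 5.** *If $\Gamma'$ closes $\Gamma$, then for all $\mu$ and all integers $N\ge2$, $q\ge1$,*

$$\mathbf E\omega_\Gamma(\mu_N)\le\omega_{\Gamma'}(\mu)+\frac2q+\frac qN+\sqrt{\frac{q\ln N}{2N}}.$$

*Proof.* For $A\subset\mathcal X$, let $D(A)$ be the set of common $\Gamma$-neighbours of $A$, with $D(\varnothing)=\mathcal X$. Put

$$C(A)\triangleq\{x\in D(A):\mu(D(A)\setminus D(\{x\}))\le1/q\}.$$

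If $C(A)$ is not a clique of $\Gamma'$, take two of its points that are nonadjacent in $\Gamma'$. Their common $\Gamma$-neighbours form a clique of $\Gamma'$ of measure at least $\mu(D(A))-2/q$. So in every case $\mu(C(A))\le\omega_{\Gamma'}(\mu)+2/q$.

Let $B$ be a clique of $\Gamma$ consisting of sample points. Start with $A=\varnothing$, and keep adding to $A$ a point of $B\setminus C(A)$ while there is one. Always $B\subset D(A)$, so each addition lowers $\mu(D(A))$ by more than $1/q$. We end with $B\subset C(A)$ and $|A|<q$.

There are at most $N^q$ choices of the sample positions that define $A$. For each fixed choice, the other observations are independent of $C(A)$. Hence $\mu_N(C(A))-\mu(C(A))$ is at most $q/N$ plus a centred sub-Gaussian variable with variance parameter $1/(4N)$. The maximal inequality gives the assertion. ∎

We need a long chain of graphs, each closing the previous one, on a set of moderate size. Iterated covers defined by homology modulo 2 are used for other purposes in [19], and commuting retractions are used to separate double cosets in [20]. We combine these two devices.

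Let $F=\langle a_1,\dots,a_T\mid a_1^2=\dots=a_T^2=1\rangle$. For $J\subset\{1,\dots,T\}$, let $\pi_J$ be the endomorphism of $F$ that fixes $a_i$ for $i\in J$ and sends the other generators to 1. Let $\rho_i$ be the endomorphism that erases only $a_i$, and put $H_i=\rho_i(F)$. All these endomorphisms commute.

Let $D_0$ be generated by the squares of elements of $F$, and $D_{j+1}$ by the squares of elements of $D_j$. These are normal subgroups preserved by all endomorphisms. Each has finite index, because a finitely generated group of exponent 2 is finite. Define

$$K_j\triangleq\{g\in F:\pi_J(g)\in D_j\text{ whenever }|J|\le2^j\}.$$

The subgroups $K_j$ are normal and decrease with $j$. The group $K_0$ consists of the words in which every generator occurs an even number of times. The image of $\pi_J(F)$ in $F/D_j$ has order bounded in terms of $j$ and $|J|$. Therefore

$$\ln[F:K_j]\le c_jT^{2^j},\tag{10}$$

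where $c_j$ depends only on $j$.

We say that cosets $wH_i$ and $w'H_{i'}$ *meet modulo* a normal subgroup $K$ if their images in $F/K$ intersect, that is, if $w^{-1}w'\in H_iH_{i'}K$.

**Lemma 6.** *Let four cosets $w_lH_{i_l}$, $l\in\mathbb Z/4$, be such that consecutive ones meet modulo $K_{j+1}$. Then two opposite ones meet modulo $K_j$.*

*Proof.* We first prove the assertion with $D_{j+1},D_j$ in place of $K_{j+1},K_j$. Suppose that it fails. Choose $g_l$ lying, modulo $D_{j+1}$, in the cosets with numbers $l$ and $l+1$. Choose $b_l\in H_{i_l}$ congruent to $g_{l-1}^{-1}g_l$ modulo $D_{j+1}$. Then $b_1b_2b_3b_4\in D_{j+1}$.

Consider the Cayley graph of $F/D_j$, with undirected edges $\{g,ga_i\}$. Write each $b_l$ as a word without $a_{i_l}$. Reading these words in turn from $g_0$ gives four walks that form a closed walk. Walk $l$ stays in the image of coset $l$. So walks 1 and 3 have no common vertex, and neither do walks 2 and 4.

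For a fixed starting point, the set of edges traversed an odd number of times depends only on the element of $F$ that is read. On $D_j$ this set is additive modulo 2, so on $D_{j+1}$ it is empty. Hence every edge traversed an odd number of times by walk 1 belongs to walk 2 or walk 4.

These edges contain a path joining the endpoints of walk 1. One endpoint lies on walk 4 and the other on walk 2. Thus walks 2 and 4 have a common vertex, a contradiction.

To pass to $K_j$, fix $i,i'$ and put

$$e(g)\triangleq g^{-1}\rho_i(g)\,\big(\rho_i\rho_{i'}(g)\big)^{-1}\rho_{i'}(g).$$

For any normal subgroup $K$, the relation $e(g)\in K$ implies $g\in H_iH_{i'}K$. Direct substitution gives $e(bb')=1$ for $b\in H_i$ and $b'\in H_{i'}$. Since $D_j$ is invariant, $g\in H_iH_{i'}D_j$ therefore implies $e(g)\in D_j$. Also, $\pi_J(e(g))=e(\pi_J(g))$.

It follows that if $g\notin H_iH_{i'}K_j$, then $\pi_J(g)\notin H_iH_{i'}D_j$ for some $J$ with $|J|\le2^j$. The same then holds for every superset of $J$, because $\pi_J$ maps $H_iH_{i'}D_j$ into itself.

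Suppose that neither opposite pair meets modulo $K_j$. Let $J$ be the union of the two sets just obtained for these pairs, so that $|J|\le2^{j+1}$. Among the cosets $\pi_J(w_l)H_{i_l}$, consecutive ones meet modulo $D_{j+1}$, while opposite ones do not meet modulo $D_j$. This contradicts the first part. ∎

**Theorem 3.** *For all integers $k\ge1$ and $T\ge4$ there is a finite problem with losses in $[0,1]$ that has the following properties.*

*(a) $\ln\max(|U|,|\mathcal X|)\le C_kT^{2^k+1}$, where $C_k$ depends only on $k$.*

*(b) For every $\eta\in(0,1)$, Assumption 1 holds at all levels with $\delta=1/(k+1)$ and $V=\lceil C\eta^{-3}\ln(2/\eta)\rceil$, where $C$ is an absolute constant.*

*(c) For every method with $N\le T/4$ there is a distribution $\mu$ such that $\varphi^*_\alpha(\mu)=0$ for all $\alpha$, while*

$$\mathbf P\{\varphi_{3/4}(\hat u,\mu)=1\}\ge1-e^{-T/32}.$$

*Proof.* The scenarios are the pairs $(i,wH_iK_k)$. For $0\le j\le k$, join two scenarios in $\Gamma_j$ if their cosets meet modulo $K_{k-j}$. Let $\Gamma_{k+1}$ be complete. These graphs increase with $j$, and $\Gamma_{j+1}$ closes $\Gamma_j$. This is Lemma 6 for $j<k$ and is trivial for $j=k$.

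A strategy is a pair $u=(j,B)$, where $0\le j\le k$ and $B$ is a maximal clique of $\Gamma_j$. Its loss is $j\delta$ on $B$ and 1 outside $B$.

(a) Consider two scenarios with the same $i$. If their cosets have the same image modulo $K_{k-j}$, they have the same neighbours in $\Gamma_j$. Otherwise they are nonadjacent. So a maximal clique is determined by choosing at most one image for each $i$. Hence

$$|U|\le(k+1)(1+[F:K_k])^T,\qquad|\mathcal X|\le T[F:K_k],$$

and (10) applies.

(b) We have $\alpha^*_\varphi=\omega_{\Gamma_j}$ for $j\delta\le\varphi<(j+1)\delta$, $0\le j\le k$. Also, $\alpha^*_\varphi=0$ for $\varphi<0$ and $\alpha^*_\varphi=1=\omega_{\Gamma_{k+1}}$ for $\varphi\ge1$. Apply Lemma 5 with $q=\lceil4/\eta\rceil$.

(c) Choose $g$ uniformly in $F/K_k$, and let $\mu$ be uniform on the $T$ scenarios $(i,gH_iK_k)$. They form a clique of $\Gamma_0$, so every optimal quantile is zero.

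Let $\chi_i(g)$ be the parity of the number of occurrences of $a_i$ in $g$. It is constant on $gH_iK_0$. Therefore a clique of any $\Gamma_j$, $j\le k$, contains scenarios of at most one parity for each $i$.

Let $A$ be the set of indices $i$ seen in the sample. For $i\notin A$, replacing $g$ by $ga_i$ preserves all observed scenarios and changes only the parity $\chi_i$. Hence, given the sample and $\hat u$, the parities $\chi_i(g)$, $i\notin A$, are independent and uniform.

Consequently, $T\mu\{x:\Phi(\hat u,x)<1\}$ is stochastically dominated by $|A|+\mathrm{Bin}(T-|A|,1/2)$. By (8), it is less than $3T/4$ with probability at least $1-e^{-T/32}$. This bound holds on average over $g$, and therefore for some fixed $g$. ∎

*Remark 5.* Fix $k$, take $\alpha=7/8$, $\eta=1/(8k)$ and $\beta=1/2$, and let $T\to\infty$. In Theorem 3, $V$ stays fixed and $k\delta<1$. Yet the guarantee of Corollary 1 requires more than $\frac14(z/C_k)^{1/(2^k+1)}$ observations. Thus the best exponent for a given $k$ is at least $1/(2^k+1)$, and by Corollary 1 it tends to zero as $k\to\infty$. In particular, for no fixed $k$ can $(\ln|U|)^\gamma$ be replaced by a power of $\ln\ln|U|$.

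## 6 Conclusion

Uniform convergence of the SAA optimal value, even at an almost parametric rate, does not imply that a good strategy can be found with a distribution-free sample size. For finite problems, however, it reduces the dependence on the number of strategies from $\ln|U|$ to an arbitrarily small power of $\ln|U|$. For the quantile criterion with tolerances in loss and reliability, this form of dependence cannot be improved.

Three questions remain open. For probability maximization with $\delta=0$, we proved that the dependence on $|U|$ is unbounded, but not that a power of $\ln|U|$ is necessary. The exact relation between $k$ and $\gamma$ is unknown. Finally, the method of Theorem 1 comes from the minimax theorem, and it would be useful to find classes of problems where it can be implemented efficiently.
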